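# Lipschitz almost proximal mappings of lower regular functions and the square Dini condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $s<1$, the proximal mapping of an $s$-lower regular function may be multivalued. We show that in Hilbert spaces it can locally be replaced by a $(1+\varepsilon)$-Lipschitz mapping which almost realizes the Moreau envelope. When $t^s$ is replaced by a modulus $\omega$ with $\omega(t)/t$ nonincreasing, this holds for all $\omega$-lower regular functions if and only if $\int_0^1\omega(t)^2\,dt/t<\infty$. If the integral diverges, some compact $\omega$-regular subset of $\ell^2$ has no Lipschitz retraction near any of its points. In $\mathbb R^n$, by contrast, every closed uniformly subsmooth set is a Lipschitz neighborhood retract.

*MSC:* primary 49J52, 46B80; secondary 54C15, 54C65

*Keywords:* Moreau envelope; proximal mapping; $s$-lower regular function; subsmooth set; Lipschitz retraction

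## 1. Introduction

Let $f$ be a proper lower semicontinuous function on a Hilbert space $H$, and let
$$e_\lambda f(x):=\inf_{y\in H}\Big(f(y)+\frac1{2\lambda}\|x-y\|^2\Big)$$
be its Moreau envelope. For convex $f$, the infimum is attained at a single point, which is a nonexpansive function of $x$. Local Lipschitz versions of this fact were obtained by R.A. Poliquin and R.T. Rockafellar [22] and by F. Bernard and L. Thibault [5] for prox-regular functions, and by S. Marcellin and L. Thibault [19] for primal lower nice functions. The corresponding theory for sets is due to H. Federer [10] in $\mathbb R^n$; see [23] for Hilbert spaces.

I. Kecis and L. Thibault [12] considered the $s$-lower regular functions, whose subgradients satisfy
$$f(y)\ge f(x)+\langle x^*,y-x\rangle-(1+\|x^*\|)\,\|y-x\|\,\omega(\|y-x\|) \tag{1.1}$$
with $\omega(t)=ct^s$. They proved the Hölder continuity of a proximal mapping when the norm is smooth and has a modulus of convexity of power type $s+1$. This forces $s\ge1$. Below that exponent the conclusion fails even on the line: the proximal mapping of $-|x|^{1+s}$ has two values at the origin for every $\lambda$. One may still ask for a Lipschitz mapping with values in $\operatorname{dom}f$ which almost attains $e_\lambda f$. For the indicator function of a set, this leads to the question of whether the set is a Lipschitz neighborhood retract.

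The question makes sense for any modulus $\omega$. Regularity of sets relative to a modulus was studied by A. Jourani, L. Thibault and D. Zagrodny [11]. Letting $\omega$ vary gives the uniformly subsmooth sets, which come from the work of D. Aussel, A. Daniilidis and L. Thibault [3]; see also [6,18] for related weakenings of positive reach. The method of E. Michael [20] for paraconvex sets yields continuous retractions. To our knowledge, Lipschitz ones were available only under additional assumptions, such as prox-regularity, the epi-Lipschitz property or a manifold structure.

We determine exactly which moduli give a positive answer. In Hilbert spaces, they are those satisfying
$$\int_0^1\frac{\omega(t)^2}{t}\,dt<\infty. \tag{D}$$
Under (D), and in particular for every $s>0$, there are local almost proximal mappings with Lipschitz constant $1+\varepsilon$ (Theorem 3.1). If (D) fails, there is a compact $\omega$-regular subset of $\ell^2$ with no Lipschitz retraction near any point (Theorem 4.1). For sets in $\mathbb R^n$ no integral condition is needed, and the retraction can be chosen Lipschitz with respect to the set as well (Theorem 5.1). With two classical theorems, this settles the retraction problem in all reflexive spaces (Corollary 5.1).

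Condition (D) is familiar from the parametrization of Reifenberg flat sets [8,27]. We borrow from that theory the idea of composing corrections at successive scales, each with a quadratic loss. Our sets have no approximating planes, and proximal hulls take their place. The usual counterexamples of that theory are snowflake curves, which are not subsmooth, so necessity requires a different mechanism. It rests on the graphs of large girth embedded in Hamming cubes by G. Arzhantseva, E. Guentner and J. Špakula [1] (see also [21]), and on random walk estimates as in [4,17].

Section 2 contains the definitions and the properties of proximal hulls. Sections 3 and 4 prove the sufficiency and the necessity of (D). Section 5 treats finite-dimensional spaces.

## 2. Preliminaries

We write $B(x,r)$ and $B[x,r]$ for open and closed balls, $\operatorname{co}$ for the convex hull and $\operatorname{haus}$ for the Hausdorff distance. The distance and indicator functions of $S$ are $d_S$ and $\delta_S$. The Fréchet subdifferential is $\partial_F$, and $N^F(S,x):=\partial_F\delta_S(x)$.

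### 2.1. Lower regular functions and regular sets

A *modulus* is a nondecreasing function $\omega:[0,\infty[\,\to[0,\infty[$ which is continuous at $0$, vanishes exactly at $0$, and for which $\omega(t)/t$ is nonincreasing. Thus $\omega(2t)\le2\omega(t)$ and
$$t\,\omega(t)\le\omega(r)\Big(r+\frac{t^2}r\Big)\qquad(t\ge0,\ r>0). \tag{2.1}$$
Condition (D) is equivalent to $\sum_{k\ge0}\omega(2^{-k})^2<\infty$.

**Definition 2.1.** A function $f:X\to\mathbb R\cup\{+\infty\}$ on a Banach space is *$\omega$-lower regular* on an open set $\mathcal O$ if it is lower semicontinuous (lsc) there and (1.1) holds for all $x,y\in\mathcal O$ and $x^*\in\partial_Ff(x)$. A nonempty closed set $S$ is *$\omega$-regular* if $\delta_S$ is $\omega$-lower regular on $X$, that is,
$$\langle\xi,y-x\rangle\le\|\xi\|\,\|y-x\|\,\omega(\|y-x\|)\qquad(x,y\in S,\ \xi\in N^F(S,x)). \tag{2.2}$$

Every $s$-lower regular function in the sense of [12] is locally $\omega$-lower regular with $\omega(t)=ct^{\min(s,1)}$. A closed subset of a Hilbert space is uniformly subsmooth precisely when it is $\omega$-regular for some modulus.

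A *Lipschitz retraction onto $S$ near $\bar x\in S$* is a Lipschitz mapping $R:U\to S$, defined on a neighborhood $U$ of $\bar x$, which is the identity on $U\cap S$.

### 2.2. Proximal hulls

Let $f:H\to\mathbb R\cup\{+\infty\}$ be proper, lsc and bounded from below. Call $(z,V,t)\in H\times\mathbb R^2$ *admissible* if
$$(z,V+\|z\|^2,t)\in\mathcal C:=\overline{\operatorname{co}}\,\{(y,\|y\|^2,t'):\ t'\ge f(y)\}.$$
One may think of $z$ and $V$ as the mean and the variance of a probability measure on $\operatorname{dom}f$. For fixed $p$, the quantity $\|y-p\|^2$ is an affine function of $(y,\|y\|^2)$, and this function takes the value $V+\|z-p\|^2$ at an admissible triple. In particular,
$$V\ge d_{\operatorname{dom}f}(z)^2\quad\text{and}\quad t\ge\inf f. \tag{2.3}$$

For $\rho>0$, the *proximal hull* of $f$ (see [14] and [24, Example 1.44]) is
$$f_\rho(z):=\inf\{t+\tfrac\rho2V:\ (z,V,t)\text{ admissible}\}.$$
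Since $\mathcal C$ is closed and convex, (2.3) shows that the infimum is attained when finite, and that $f_\rho+\frac\rho2\|\cdot\|^2$ is convex and lsc. Clearly $f_\rho\le f$.

**Lemma 2.1.** *Let $\lambda>0$ and $\eta:=\lambda\rho<1$. For each $x\in H$, the function $f_\rho+\frac1{2\lambda}\|x-\cdot\|^2$ has a unique minimizer $z=P(x)$, and $P$ is $(1-\eta)^{-1}$-Lipschitz. If $(z,V,t)$ realizes $f_\rho(z)$, then*
$$t+\frac{\eta V+\|x-z\|^2}{2\lambda}\le e_\lambda f(x), \tag{2.4}$$
*and every admissible triple $(z',V',t')$ satisfies*
$$t'\ge t+\lambda^{-1}\langle x-z,z'-z\rangle-\tfrac\rho2\big(V'+\|z'-z\|^2\big). \tag{2.5}$$

**Proof.** Completing the square shows that $P(x)$ is the proximal point, with parameter $\lambda/(1-\eta)$, of the convex function $f_\rho+\frac\rho2\|\cdot\|^2$ at $x/(1-\eta)$. This gives the first assertions. Inequality (2.4) follows from $f_\rho\le f$. By optimality, $(x-z)/\lambda$ is a subgradient at $z$ of the convex function $f_\rho+\frac\rho2\|\cdot-z\|^2$. Since $f_\rho(z)\ge t$ and $f_\rho(z')\le t'+\frac\rho2V'$, we obtain (2.5). □

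## 3. Lipschitz almost proximal mappings

In the next lemma and proposition, $f$ is as in Section 2.2, $\mathcal O\subset H$ is open, and
$$\text{(1.1) holds for all }x\in\mathcal O,\ x^*\in\partial_Ff(x)\text{ and }y\in H. \tag{3.1}$$
The lemma is an approximate Jensen inequality.

**Lemma 3.1.** *Let $(z,V,t)$ be admissible, and let $r>0$ satisfy $V\le r^2$, $\omega(r)\le1/6$ and $B[z,2r]\subset\mathcal O$. Then there is $p\in H$ with*
$$\|p-z\|\le7r\omega(r)\quad\text{and}\quad f(p)\le t+7r\omega(r).$$

**Proof.** Put $\delta:=6r\omega(r)\le r$. Let $p\in B[z,2r]$ and $x^*\in\partial_Ff(p)$. By (3.1) and (2.1),
$$f(y)\ge f(p)+\langle x^*,y-p\rangle-(1+\|x^*\|)\,\omega(r)\big(r+\|y-p\|^2/r\big)\qquad(y\in H).$$
This affine inequality extends to $\mathcal C$. Since $V+\|z-p\|^2\le5r^2$, it gives
$$t\ge f(p)+\langle x^*,z-p\rangle-(1+\|x^*\|)\delta. \tag{3.2}$$

Consider the $\mathcal C^1$ functions $\varphi_n(y):=n(\|y-z\|-\delta)_+^2$. The Borwein–Preiss principle [7] provides $p_n$ and $x_n^*\in\partial_Ff(p_n)$ such that
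$$(f+\varphi_n)(p_n)\le\inf(f+\varphi_n)+1/n,\qquad\|x_n^*+\nabla\varphi_n(p_n)\|\le1/n.$$
As $f$ is bounded from below and $d_{\operatorname{dom}f}(z)\le r$, we have $\limsup\|p_n-z\|\le r$. Thus (3.2) applies for large $n$ and yields
$$t\ge f(p_n)+2n(\|p_n-z\|-\delta)_+^2-\delta-3r/n.$$
Hence $\limsup f(p_n)\le t+\delta$ and $\limsup\|p_n-z\|\le\delta$. Take $p=p_n$ with $n$ large. □

**Proposition 3.1.** *Assume (D) and let $0<\varepsilon<1$. For every sufficiently small $r>0$ there is $h\in\,]0,r]$, depending only on $\omega,\varepsilon,r$, with the following property. If $f$ satisfies (3.1) and $\lambda>0$, then on*
$$U_\lambda:=\{x:\ B[x,4r]\subset\mathcal O,\ \ \lambda^2+2\lambda(e_\lambda f(x)-\inf f)\le h^2\}$$
*there is a $(1+\varepsilon)$-Lipschitz mapping $R_\lambda$ such that*
$$f(R_\lambda x)+\frac{1-\varepsilon}{2\lambda}\|x-R_\lambda x\|^2\le e_\lambda f(x)+\varepsilon\lambda. \tag{3.3}$$

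**Proof.** Put $\theta:=\varepsilon/60$ and, for $k\ge0$,
$$r_k:=2^{-k}r,\quad\eta_k:=\big(7\omega(r_k)/\theta\big)^2,\quad h_k:=r_k\sqrt{\eta_k},\quad\lambda_k:=\theta^k\lambda,\quad\rho_k:=\eta_k/\lambda_k.$$
By (D), $\sum_k\eta_k\le\varepsilon/2$ when $r$ is small. Set $h:=h_0$. Since $\eta_{k+1}\ge\eta_k/4$,
$$h_{k+1}\ge h_k/4\quad\text{and}\quad\lambda_{k+1}\rho_k=\theta\eta_k\le\eta_{k+1}/2. \tag{3.4}$$

Let $P_k$ be the mapping of Lemma 2.1 for $(\lambda_k,\rho_k)$. Given $x_0=x\in U_\lambda$, define $x_{k+1}:=P_k(x_k)$. Let $(x_{k+1},V_k,t_k)$ realize $f_{\rho_k}(x_{k+1})$, and put
$$W_k:=\eta_kV_k+\|x_{k+1}-x_k\|^2,\qquad\ell_k:=(\lambda_k^2+W_k)^{1/2}.$$
By (2.3) and (2.4), $\ell_0\le h_0$.

**Step 1. Decay of $\ell_k$.** Suppose that $\ell_j\le h_j$ for $j\le k$. Then $\|x_{k+1}-x\|\le2r$. Lemma 3.1, applied with the radius $\ell_k/\sqrt{\eta_k}\le r_k$, gives $p_k$ with
$$\|p_k-x_{k+1}\|\le\theta\ell_k,\qquad f(p_k)\le t_k+\theta\ell_k.$$
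We use $p_k$ to bound the right side of (2.4) at the next step. Since $\lambda_{k+1}\le\theta\ell_k$, we obtain
$$2\lambda_{k+1}(t_{k+1}-t_k)+W_{k+1}\le3\theta^2\ell_k^2. \tag{3.5}$$
On the other hand, (2.5) and (3.4) give
$$2\lambda_{k+1}(t_{k+1}-t_k)\ge-2\theta\ell_k\sqrt{W_{k+1}}-\tfrac12W_{k+1}\ge-4\theta^2\ell_k^2-\tfrac34W_{k+1}.$$
Therefore $W_{k+1}\le28\theta^2\ell_k^2$, and
$$\ell_{k+1}^2\le29\theta^2\ell_k^2. \tag{3.6}$$
In particular $\ell_{k+1}\le\ell_k/4\le h_{k+1}$. By induction, these estimates hold for all $k$.

**Step 2. Passage to the limit.** By (3.6), $(x_k)$ converges to a point $R_\lambda x$ with $\|R_\lambda x-x_1\|\le8\theta\ell_0$. Hence
$$\|x-R_\lambda x\|^2\le W_0+18\theta\ell_0^2.$$
The Lipschitz constant of $R_\lambda$ is at most $\prod_k(1-\eta_k)^{-1}\le1+\varepsilon$.

By (3.5), $t_{k+1}-t_k\le\frac32\theta\,\ell_k^2/\lambda_k$. By (3.6), the quantity $\ell_k^2/\lambda_k$ is at least halved at each step. Since $p_k\to R_\lambda x$ and $f$ is lsc,
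$$f(R_\lambda x)\le t_0+3\theta\ell_0^2/\lambda.$$
The left side of (3.3) is thus at most
$$t_0+\frac{(1-\varepsilon)W_0+24\theta(W_0+\lambda^2)}{2\lambda}\le t_0+\frac{W_0}{2\lambda}+\varepsilon\lambda,$$
and (2.4) completes the proof. □

**Theorem 3.1.** *Let $H$ be a Hilbert space, let $\omega$ be a modulus satisfying (D), and let $0<\varepsilon<1$.*

(a) *Let $f$ be $\omega$-lower regular on an open set containing $B[\bar x,a]$, where $\bar x\in\operatorname{dom}f$ and $a>0$. Assume that $f$ is bounded from below on this ball, and put $\bar f:=f+\delta_{B[\bar x,a]}$. Then there are a neighborhood $U$ of $\bar x$ and $\lambda_0>0$ such that, for every $\lambda\in\,]0,\lambda_0]$, some $(1+\varepsilon)$-Lipschitz mapping $R_\lambda:U\to\operatorname{dom}\bar f$ satisfies*
$$f(R_\lambda x)+\frac{1-\varepsilon}{2\lambda}\|x-R_\lambda x\|^2\le e_\lambda\bar f(x)+\varepsilon\lambda\qquad(x\in U).$$

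(b) *There is $h>0$, depending only on $\omega$ and $\varepsilon$, such that every $\omega$-regular set $S\subset H$ admits a $(1+\varepsilon)$-Lipschitz mapping $R:\{d_S<h\}\to S$ with*
$$\|x-Rx\|\le(1+\varepsilon)\,d_S(x).$$

**Proof.** (a) The function $\bar f$ satisfies (3.1) with $\mathcal O=B(\bar x,a)$. Apply Proposition 3.1 with $5r<a$. Since $2\lambda e_\lambda\bar f(x)\le2\lambda f(\bar x)+\|x-\bar x\|^2$, the set $U_\lambda$ contains $U:=B(\bar x,h/2)$ for all small $\lambda$.

(b) Apply Proposition 3.1 to $f=\delta_S$ and $\mathcal O=H$, with $\varepsilon/2$ in place of $\varepsilon$. For an indicator function, $\lambda_kf_{\rho_k}=f_{\eta_k}$. The mappings $P_k$, and therefore the limit $R_\lambda x$, do not depend on $\lambda$. Multiplying (3.3) by $2\lambda$ and letting $\lambda\downarrow0$ gives $(1-\varepsilon/2)\|x-Rx\|^2\le d_S(x)^2$ whenever $d_S(x)<h$. □

**Remark 3.1.** Part (b) implies a Kirszbraun theorem for these nonconvex targets. Let $\bar x\in S$. An $L$-Lipschitz mapping from a subset of a Hilbert space into $S\cap B[\bar x,h/2]$ extends to a $(1+\varepsilon)L$-Lipschitz mapping of the whole space into $S$. It suffices to extend it into the ball and then compose with $R$.

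## 4. Necessity of the square Dini condition

The counterexample is built from graphs of convex-valued mappings, with one constraint for each dyadic scale. Along a segment, the corrections required by the constraints form a convergent series. Along the edges of a suitable graph of large girth, every constraint makes an orthogonal contribution to the displacement of a retraction. We begin with that graph, whose construction is taken from [1].

Let $a>0$ and let $T$ be a positive integer. Choose a finite $3$-regular graph $\Gamma$ of girth greater than $2T+1$ (see [9]), with edge set $E$ and a fixed vertex $v_0$. Consider the sets $x\subset E$ whose boundary modulo $2$ equals $v_0+v$ for some vertex $v=:\pi(x)$. Identify each with the vector $a\mathbf 1_x\in\mathbb R^E$, and let $M$ be the resulting finite set. Note that $\|x-z\|^2$ is a metric on $M$, being $a^2$ times the Hamming distance.

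Suppose that $x,z\in M$ differ in at most $T$ edges. Their symmetric difference is a forest with boundary $\pi(x)+\pi(z)$, so it is a path from $\pi(x)$ to $\pi(z)$, possibly empty. Conversely, every path starting at $\pi(x)$ produces a point of $M$. Joining points at distance $a$ therefore makes $M$ a $3$-regular graph and $\pi$ a covering map. Let $(X_j)$ be the simple random walk on $M$, started from the uniform distribution. It is stationary and reversible.

**Lemma 4.1.** *The following hold.*

(a) $\|X_j-X_0\|^2\le ja^2$ *for all $j$, and* $\mathbb E\|X_T-X_0\|^2\ge Ta^2/3$.

(b) *Every Hilbert-valued mapping $y$ on $M$ satisfies*
$$\mathbb E\|y(X_j)-y(X_0)\|^2\le j\,\mathbb E\|y(X_1)-y(X_0)\|^2.$$

(c) *Let $u(x)\in\operatorname{co}(M\cap B[x,a\sqrt T])$ for all $x\in M$, and let $\|u(x)-u(x')\|\le\Lambda a$ for adjacent $x,x'$. Then*
$$\mathbb E\,d_M(u(X_0))^2\le9\Lambda^2a^2.$$

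**Proof.** (a) Up to time $T$, the Hamming distance from $X_0$ is the distance in the $3$-regular tree. At each step it increases with probability at least $2/3$.

(b) This is the Markov type inequality [4]. Diagonalize the transition matrix and use $1-\zeta^j\le j(1-\zeta)$ for $\zeta\in[-1,1]$.

(c) Assume $a=1$. Represent $u(x)$ as the mean of a random point obtained from $x$ by a path of length at most $T$ starting at $\pi(x)$. All these paths lie in a tree. The number $|u(x)_e-x_e|$ is the probability that the path contains $e$.

Any two edges of probability greater than $1/2$ lie on a common path, and the predecessors of such an edge also have probability greater than $1/2$. These edges therefore form a path starting at $\pi(x)$. Thus a coordinatewise rounding of $u(x)$ belongs to $M$, and
$$d_M(u(x))^2=\sum_{e\in E}g_e(x)^2,\qquad g_e(x):=\min\{u(x)_e,\,1-u(x)_e\}.$$

Fix $e$. If $g_e(x)\ne0$, then $\pi(x)$ lies in the ball of radius $T$ around a fixed endpoint of $e$. This ball induces a tree, so the support of $g_e$ induces a forest in $M$. Root each component at a leaf, so that every vertex has at most two children. For a parent $x$ and its child $x'$, use
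$$2g_e(x)g_e(x')\le g_e(x)^2/\sqrt2+\sqrt2\,g_e(x')^2.$$
Summing over the edges of $M$ gives Kesten's bound [13]:
$$\sum_{\{x,x'\}}\big(g_e(x)-g_e(x')\big)^2\ge(3-2\sqrt2)\sum_xg_e(x)^2\ge\tfrac16\sum_xg_e(x)^2.$$
Now sum over $e$. The left side is at most $\frac32|M|\Lambda^2$, which proves (c). □

The diameter of $M$ is large, so we fold $M$ into a small sphere by Schoenberg's embedding [26]. Let $\mathcal H$ be the complex $L^2$ space of the standard Gaussian measure on $\mathbb R^E$, viewed as a real Hilbert space. For $r>0$, put $\Psi_r(x):=r\exp(i\langle x,\cdot\rangle/r)\in\mathcal H$. Then
$$\langle\Psi_rx,\Psi_rz\rangle=r^2e^{-\|x-z\|^2/(2r^2)},\qquad\tfrac12\min\{\|x-z\|,r\}\le\|\Psi_rx-\Psi_rz\|\le\|x-z\|. \tag{4.1}$$
Moreover, $\|D\Psi_1\|\le1$ and $\|D^2\Psi_1\|\le\sqrt3$.

**Lemma 4.2.** *Let $b>0$ and $\mathcal T:=\{p\in\mathcal H:\ d_{\Psi_b(M)}(p)\le b/200\}$. There is $Q:\mathcal T\to\mathbb R^E$ such that:*

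(a) $\|Qp-Qq\|\le4\|p-q\|$ *whenever* $\|p-q\|\le b/200$;

(b) $Qp\in\operatorname{co}(M\cap B[x,b])$ *whenever $x\in M$ and $\|p-\Psi_bx\|\le b/200$.*

**Proof.** After rescaling, assume $b=1$. Let $\|p-\Psi_1x\|\le1/100$ and consider
$$z\mapsto\langle p,\Psi_1z\rangle=e^{-\|z-x\|^2/2}+\langle p-\Psi_1x,\Psi_1z\rangle.$$
Its value at $x$ is at least $0.99$. Outside $B(x,1/4)$ it is at most $e^{-1/32}+0.01<0.98$. On $B[x,1/4]$ its Hessian is at most $-\frac12I$. It therefore has a unique maximizer $\Pi p$, which lies in $B(x,1/4)$. If also $\|q-\Psi_1x\|\le1/100$, strong concavity gives $\|\Pi p-\Pi q\|\le2\|p-q\|$.

Let $P$ be the $2$-Lipschitz mapping of Lemma 2.1 for $f=\delta_M$, $\lambda=1$ and $\rho=1/2$. The point $Pv$ is the mean $\bar\nu$ of a probability vector $\nu$ on $M$ minimizing
$$\tfrac12\sum_z\nu_z\|z-\bar\nu\|^2+\|v-\bar\nu\|^2.$$
In particular $\|v-Pv\|\le d_M(v)$. The first-order condition says that $\nu$ is supported by nearest points of $M$ to $2v-Pv$. All such points lie in $B[v,3d_M(v)]$. Hence $Q:=P\circ\Pi$ satisfies (a) and (b). □

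**Proposition 4.1.** *Suppose that (D) fails, and let $L\ge1$ and $\Delta>0$. There are a Euclidean space $Z$ and a compact $\omega$-regular set $S\subset B_Z[0,\Delta]$ which is not an $L$-Lipschitz retract of $B_Z[0,\Delta]$.*

**Proof.** **Step 1. Parameters.** Put $r_k:=2^{-k}$ and
$$\delta:=\tfrac12(256L)^{-2},\qquad\kappa:=\delta/1100,\qquad\gamma_k:=\kappa\big(\omega(r_k)^2-\tfrac14\omega(r_{k-1})^2\big)^{1/2}.$$
The $\gamma_k$ are real, and $\sum_k\gamma_k^2=\infty$. We also have
$$\gamma_k\le\kappa\omega(r_k),\qquad\frac{\gamma_k^2}{r_k^2}=\kappa^2\Big(\frac{\omega(r_k)^2}{r_k^2}-\frac{\omega(r_{k-1})^2}{r_{k-1}^2}\Big). \tag{4.2}$$

Choose $k_0$ so that $\omega(r_{k_0})\le1$ and so that $b:=800Lr_{k_0}$ satisfies $2b\le\Delta$. Then choose $k_1$ with
$$\sum_{k=k_0}^{k_1}\gamma_k^2>(64L^2)^2. \tag{4.3}$$
From now on, $k$ ranges over $k_0,\dots,k_1$. Take a power of two $a\le r_{k_1}/(200L)^2$, and then a power of four $T$ with $Ta^2\ge96b^2$. Let $M,\mathcal T,Q$ be the corresponding objects. We abbreviate $\Psi_{r_k}$ to $\psi_k$.

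**Step 2. The set $S$.** For $\mu\in\mathcal H$ and $w\in M$, define
$$c(\mu,w):=\inf_{p\in\mathcal T}\big(\|\mu-p\|^2+\|Qp-w\|^2\big),\qquad D(\mu):=\min_{w\in M}\sqrt{c(\mu,w)}.$$
The function $c(\cdot,w)-\|\cdot\|^2$ is concave, and $\sqrt{c(\cdot,w)}$ is $1$-Lipschitz. Put
$$d_k(w,w'):=r_k^2\big(1-e^{-\|w-w'\|^2/(2r_k^2)}\big).$$
This is a metric on $M$, since it is a concave increasing function of the Hamming distance vanishing at $0$. By Lemma 4.2(a), for $p,q\in\mathcal T$,
$$\min\{\|w-w'\|,b/200\}\le\|w-Qp\|+4\|p-\mu\|+4\|\mu-q\|+\|Qq-w'\|.$$
As $r_k\le b/200$, the Cauchy–Schwarz inequality yields
$$d_k(w,w')\le34\big(c(\mu,w)+c(\mu,w')\big). \tag{4.4}$$

For $y\in Y_k:=\operatorname{co}\psi_k(M)$, put
$$\phi_k(y,w):=r_k^2-\langle y,\psi_kw\rangle,\qquad F_k(\mu,y):=\max_{w\in M}\big(\phi_k(y,w)-68\,c(\mu,w)\big)_+.$$
If $y=\sum_z\nu_z\psi_kz$, then $\phi_k(y,w)=\sum_z\nu_zd_k(z,w)$. Thus $0\le\phi_k\le r_k^2$, and $\phi_k(y,\cdot)$ is $1$-Lipschitz for $d_k$. We record three properties.

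(i) We have $0\le F_k\le r_k^2$, and $(\mu,y)\mapsto F_k(\mu,y)+68\|\mu\|^2$ is convex.

(ii) If $w_0$ minimizes $c(\mu,\cdot)$, then $F_k(\mu,\psi_kw_0)=0$.

(iii) As $\mu'\to\mu$,
$$F_k(\mu',y)\le F_k(\mu,y)+240\,D(\mu)\mathbf 1_{\{D(\mu)\le r_k\}}\|\mu'-\mu\|+o(\|\mu'-\mu\|).$$

Property (i) is immediate, and (ii) follows from (4.4). For (iii), note that $F_k(\cdot,y)$ vanishes near $\mu$ if $D(\mu)>r_k$. In any case, a maximizer $w$ of $\phi_k(y,\cdot)-68c(\mu,\cdot)$ satisfies
$$68\big(c(\mu,w)-D(\mu)^2\big)\le d_k(w,w_0)\le34\big(c(\mu,w)+D(\mu)^2\big).$$
Hence $c(\mu,w)\le3D(\mu)^2$. Only these maximizers matter near $\mu$, and $\sqrt{c(\cdot,w)}$ is $1$-Lipschitz. Since $68\cdot2\sqrt3<240$, (iii) follows.

Let $Z:=\operatorname{span}\Psi_b(M)\times\prod_k\operatorname{span}\psi_k(M)$ with the Hilbert product norm, and define
$$S:=\big\{(\mu,(\gamma_ky_k)_k):\ \mu\in\operatorname{co}\Psi_b(M),\ y_k\in Y_k,\ F_k(\mu,y_k)\le\delta r_k^2\text{ for all }k\big\}.$$
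This set is compact. By (ii), its fiber over each $\mu\in\operatorname{co}\Psi_b(M)$ is nonempty. The second component has norm at most $2r_{k_0}$, so $S\subset B_Z[0,\Delta]$.

**Step 3. $S$ is $\omega$-regular.** Take two points $p,p'\in S$, given by $(\mu,(y_k))$ and $(\mu',(y_k'))$. Put $t:=\|\mu'-\mu\|$ and $D:=D(\mu)$. Let $\mu^\tau$ and $y_k^\tau$ denote the convex combinations with weights $1-\tau$ and $\tau$. As $\tau\downarrow0$,
$$F_k(\mu^\tau,y_k^\tau)\le\delta r_k^2+\tau A_k+o(\tau),\qquad A_k:=\begin{cases}68t^2&\text{if }r_k\ge t,\\ r_k^2+240\,tD\,\mathbf 1_{\{D\le r_k\}}&\text{if }r_k<t.\end{cases}$$
The first case follows from (i). For the second, use $F_k(\mu^\tau,y_k^\tau)\le F_k(\mu^\tau,y_k)+\tau r_k^2$ and (iii).

Move $y_k^\tau$ towards the point given by (ii) for $\mu^\tau$, by the fraction $(\tau A_k+o(\tau))/(\delta r_k^2)$ of the segment. By convexity in $y$, this restores the $k$-th constraint. Since $Y_k$ has diameter at most $2r_k$,
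$$\limsup_{\tau\downarrow0}\frac{d_S(p+\tau(p'-p))}\tau\le\frac2\delta\Big(\sum_k\frac{\gamma_k^2A_k^2}{r_k^2}\Big)^{1/2}.$$

Suppose $t>0$, as otherwise the right side is zero. Telescoping in (4.2) gives
$$\sum_{r_k\ge t}\gamma_k^2/r_k^2\le\kappa^2\omega(t)^2/t^2.$$
For $r_k<t$ we have $\gamma_k\le\kappa\omega(t)$, and
$$\sum_{r_k<t}A_k/r_k\le2t+480t.$$
The upper limit is therefore at most $(2/\delta)\,550\,\kappa\,t\omega(t)=t\omega(t)$. Pairing with a Fréchet normal at $p$, and using $t\le\|p'-p\|$, proves (2.2).

**Step 4. There is no $L$-Lipschitz retraction.** Suppose that $R$ is one, and write
$$R(\Psi_bx,0)=\big(\mu(x),(\gamma_ky_k(x))_k\big)\qquad(x\in M),$$
with $y_k(x)$ as in the definition of $S$. The point $(\Psi_bx,0)$ is within $2r_{k_0}$ of $S$. Hence
$$\|\mu(x)-\Psi_bx\|\le2(L+1)r_{k_0}\le b/200.$$
By Lemma 4.2, the mapping $u(x):=Q\mu(x)$ satisfies $u(x)\in\operatorname{co}(M\cap B[x,b])$ and
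$$\|u(x)-u(x')\|\le4L\|x-x'\|\quad\text{if }\|x-x'\|\le r_{k_0}. \tag{4.5}$$

Let $w(x)\in M$ be a nearest point to $u(x)$, so that $\|w(x)-x\|\le2b$. Denote by $\|\cdot\|_2$ the $L^2$ norm for the stationary walk. Lemma 4.1(c) gives
$$\|u(X_0)-w(X_0)\|_2\le12La. \tag{4.6}$$
Taking $p=\mu(x)$ in the definition of $c$, we obtain
$$\|y_k(x)-\psi_kw(x)\|^2\le2\phi_k(y_k(x),w(x))\le2\delta r_k^2+136\,\|u(x)-w(x)\|^2.$$
Together with (4.1), (4.6) and the choice of $\delta$ and $a$, this yields
$$\|y_k(X_0)-\psi_ku(X_0)\|_2\le\sqrt{2\delta}\,r_k+156La\le\frac{r_k}{128L}. \tag{4.7}$$

Since squared distance is a metric on $M$, the sequence $m_j:=\mathbb E\|w(X_j)-w(X_0)\|^2$ is subadditive. For the same reason, Lemma 4.1(a) gives
$$m_T\ge Ta^2/3-8b^2\ge Ta^2/4.$$
Fix $k$ and put $j:=r_k^2/a^2$. This integer divides $T$, so $m_j\ge r_k^2/4$. By (4.6),
$$\|u(X_j)-u(X_0)\|_2\ge r_k/2-24La\ge r_k/4.$$

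On the other hand, $\|u(X_j)-u(X_0)\|\le4Lr_k$ always, by (4.5) and Lemma 4.1(a). Thus (4.1) gives
$$\|\psi_ku(X_j)-\psi_ku(X_0)\|_2\ge\frac1{8L}\|u(X_j)-u(X_0)\|_2\ge\frac{r_k}{32L}.$$
By (4.7), $\|y_k(X_j)-y_k(X_0)\|_2\ge r_k/(64L)$. Lemma 4.1(b) then yields
$$\|y_k(X_1)-y_k(X_0)\|_2\ge\frac a{64L}.$$
Finally, $R$ is $L$-Lipschitz, so
$$L^2a^2\ge\sum_k\gamma_k^2\,\|y_k(X_1)-y_k(X_0)\|_2^2\ge\frac{a^2}{(64L)^2}\sum_k\gamma_k^2.$$
This contradicts (4.3). □

We can now state the main result.

**Theorem 4.1.** *For a modulus $\omega$, the following are equivalent:*

(a) $\int_0^1\omega(t)^2\,dt/t<\infty$;

(b) *the conclusion of Theorem 3.1(a) holds in every Hilbert space, for every $\varepsilon\in\,]0,1[$;*

(c) *the conclusion of Theorem 3.1(b) holds in every Hilbert space, for every $\varepsilon\in\,]0,1[$;*

(d) *every compact $\omega$-regular subset of $\ell^2$ admits a Lipschitz retraction near at least one of its points.*

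**Proof.** Theorem 3.1 shows that (a) implies (b) and (c), and (c) clearly implies (d). Assume (b), and apply it to the indicator function of a compact $\omega$-regular set $S$. By compactness of $S^U$, the mappings $R_\lambda$ have a pointwise cluster point as $\lambda\downarrow0$. This cluster point is Lipschitz and fixes the points of $S$ near $\bar x$. Thus (d) holds.

Suppose that (a) fails. Let $S_j\subset Z_j$ be given by Proposition 4.1 with $L=j$ and $\Delta=2^{-j}$. The product $S:=\prod_{j\ge1}S_j$ is a compact subset of the Hilbert sum of the $Z_j$, which is isometric to $\ell^2$. If $\xi\in N^F(S,x)$, then $\xi_j\in N^F(S_j,x_j)$ for all $j$. So, for $y\in S$,
$$\langle\xi,y-x\rangle\le\sum_j\|\xi_j\|\,\|y_j-x_j\|\,\omega(\|y-x\|)\le\|\xi\|\,\|y-x\|\,\omega(\|y-x\|).$$
Hence $S$ is $\omega$-regular.

Let $R:U\to S$ be an $L$-Lipschitz retraction near some $\bar x\in S$. For large $j\ge L$, replacing the $j$-th coordinate of $\bar x$ by any $v\in B_{Z_j}[0,2^{-j}]$ gives a point of $U$. Applying $R$ and taking the $j$-th coordinate defines a $j$-Lipschitz retraction of that ball onto $S_j$, a contradiction. Thus (d) fails. □

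**Remark 4.1.** For a modulus equal to $(\ln(1/t))^{-\alpha}$ near zero, these properties hold exactly when $\alpha>1/2$. In particular, uniform subsmoothness alone does not ensure a local Lipschitz retraction, even for compact sets.

## 5. The finite-dimensional case

The dimensions of the spaces $Z_j$ above are necessarily unbounded, as we now show. For $0<r\le\infty$, call a nonempty closed set $S\subset\mathbb R^n$ *$(\varepsilon,r)$-convex* if
$$d_S(x+\tau(y-x))\le\varepsilon\tau\|y-x\|\qquad(x,y\in S,\ \|y-x\|\le r,\ 0\le\tau\le1).$$
When $r=\infty$, we say *$\varepsilon$-convex*. Two observations will be used.

First, an $\omega$-regular set is $(8\omega(r),r)$-convex for every finite $r$. Indeed, let $p$ be a nearest point of $S$ to $z=x+\tau(y-x)$, and put $t:=\|y-x\|$. Then $\|x-p\|\le2\tau t$ and $\|y-p\|\le2t$. Apply (2.2) to the normal $z-p$ and to $x$ and $y$, with weights $1-\tau$ and $\tau$. This gives $\|z-p\|\le4\tau t\,\omega(2t)$.

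Second, a compact $\varepsilon$-convex set satisfies
$$d_S(z)\le\varepsilon\operatorname{diam}S\qquad(z\in\operatorname{co}S). \tag{5.1}$$
Indeed, a nearest point $p$ to $z$ satisfies $\langle z-p,y-p\rangle\le\varepsilon\|z-p\|\,\|y-p\|$ for all $y\in S$, and we may average over $y$.

**Lemma 5.1.** *Let $0<\theta\le1$ and $\varepsilon\le\theta/4$. Let $S$ be $\varepsilon$-convex and let $C$ be nonempty, closed and convex. Assume that for each $q\in S\setminus C$ there is $v\in S\setminus\{q\}$ with*
$$\langle\nabla d_C(q),v-q\rangle\le-\theta\|v-q\|.$$
*Then*
$$d_{S\cap C}(z)\le(1+2/\theta)\,d_S(z)+(2/\theta)\,d_C(z)\qquad(z\in\mathbb R^n). \tag{5.2}$$
*In particular, $S\cap C$ is $(1+2/\theta)\varepsilon$-convex.*

**Proof.** Let $z_1\in S$ be a nearest point to $z$, and let $q$ minimize $d_C+\frac\theta2\|\cdot-z_1\|$ over $S$. Then $\|q-z_1\|\le(2/\theta)d_C(z_1)$. If $q\notin C$, compare $q$ with nearest points of $S$ to $q+\tau(v-q)$ and let $\tau\downarrow0$. We get
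$$0\le-\theta+\varepsilon+\tfrac\theta2(1+\varepsilon)<0,$$
which is impossible. Thus $q\in S\cap C$, and (5.2) follows. □

The next truncation is classical for convex sets; see [2, Chapter 9].

**Lemma 5.2.** *Let $\varepsilon\le1/12$. If $S$ is $(\varepsilon,r)$-convex and $d_S(x)\le r/56$, then*
$$S[x]:=S\cap B[x,2d_S(x)]$$
*is $7\varepsilon$-convex. For two such pairs,*
$$\operatorname{haus}(S[x],S'[x'])\le25\big(\|x-x'\|+\operatorname{haus}(S,S')\big).$$

**Proof.** Put $h:=r/56$ and $C:=B[x,2d_S(x)]$, and let $v\in S$ be a nearest point to $x$. The angle condition of Lemma 5.1 holds with this $v$ and $\theta=1/3$. If $\|z-x\|\le3h$, the points in the proof of that lemma satisfy $\|z_1-x\|\le7h$ and $\|q-v\|\le50h\le r$. That proof therefore applies and gives
$$d_{S[x]}(z)\le7d_S(z)+6d_C(z).$$
Taking $z\in C$ proves the first assertion.

Put $\Delta:=\|x-x'\|+\operatorname{haus}(S,S')$ and let $z\in S'[x']$. If $\Delta\le h$, then $\|z-x\|\le3h$, $d_S(z)\le\Delta$ and $d_C(z)\le3\Delta$. So $d_{S[x]}(z)\le25\Delta$. If $\Delta>h$, then $d_{S[x]}(z)\le\Delta+4h\le5\Delta$. We conclude by symmetry. □

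Recall that the Steiner point of a nonempty compact convex subset of $\mathbb R^n$ lies in its relative interior, is Lipschitz for the Hausdorff distance, and commutes with translations and dilations [25]. We use it to construct a selection on nonconvex sets.

**Proposition 5.1.** *For each $n$ there are $\varepsilon_n>0$ and a mapping $\sigma_n$, defined on the compact $\varepsilon_n$-convex subsets of $\mathbb R^n$ and Lipschitz for the Hausdorff distance, such that $\sigma_n(S)\in S$.*

**Proof.** We argue by induction, the case $n=0$ being trivial. The mapping $\sigma_{n-1}$ induces a Lipschitz selection $\sigma^{(i)}$ on the compact $\varepsilon_{n-1}$-convex sets lying in hyperplanes orthogonal to the $i$-th axis. Below, $C$ denotes constants depending only on $n$.

Let $S$ be compact and $\varepsilon$-convex. Let $w_i$ be its width along the $i$-th axis, and put $D:=\max_iw_i$. If $D=0$, select the only point of $S$. Otherwise, let $x_0$ be the Steiner point of $\operatorname{co}S$.

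There is $\theta=\theta(n)\in\,]0,1]$ with the following property. Whenever $w_i\ge D/4$, the $i$-th coordinate of $x_0$ is at distance at least $2\theta\operatorname{diam}S$ from both ends of the projection of $S$ on that axis. To see this, normalize $x_0=0$ and $D=1$, and use Blaschke's compactness theorem together with the continuity and the relative interior property of the Steiner point.

For $i=1,\dots,n$, put $\chi_i:=(2w_i/D-1)_+$ and define $x_i$ as follows. If $w_i<D/4$, let $x_i:=x_{i-1}$. Otherwise, let $A_i$ be the intersection of $S$ with the hyperplane through $x_{i-1}$ orthogonal to the $i$-th axis, and set
$$z_i:=\sigma^{(i)}(A_i[x_{i-1}]),\qquad x_i:=x_{i-1}+\chi_i(z_i-x_{i-1}).$$

We check inductively that, for $\varepsilon$ small depending only on $n$, these points are well defined and
$$\|x_i-x_0\|+d_S(x_i)\le C\varepsilon D. \tag{5.3}$$
For $i=0$ this is (5.1). If it holds for $i-1$ and $w_i\ge D/4$, then $S$ has points on both sides of the hyperplane at distance at least $\theta\operatorname{diam}S$ from it. Lemmas 5.1 and 5.2 apply and show that $A_i[x_{i-1}]$ is $7(1+2/\theta)\varepsilon$-convex. Thus $z_i$ is defined for small $\varepsilon$, and (5.2) gives
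$$\|z_i-x_{i-1}\|\le2(1+2/\theta)\,d_S(x_{i-1}). \tag{5.4}$$
This proves (5.3). Fix such an $\varepsilon=:\varepsilon_n$.

For an index with $w_i=D$, we have $x_i=z_i\in S$. By (5.4), the later steps do not move this point. Hence $\sigma_n(S):=x_n$ belongs to $S$.

Let $S'$ be another such set, denote its data by primes, and put $h:=\operatorname{haus}(S,S')$. If $h\ge D/20$, then
$$\|\sigma_n(S)-\sigma_n(S')\|\le\operatorname{diam}S+h\le Ch.$$
Suppose $h<D/20$. Then $\|x_0-x_0'\|\le Ch$ and $|\chi_i-\chi_i'|\le Ch/D$. Assume that $\|x_{i-1}-x_{i-1}'\|\le Ch$. If $\chi_i=\chi_i'=0$, the same bound holds at index $i$. Otherwise, both $w_i\ge D/4$ and $w_i'\ge D'/4$, because widths change by at most $2h$. Inequality (5.2) then gives $\operatorname{haus}(A_i,A_i')\le Ch$, and Lemma 5.2 gives $\|z_i-z_i'\|\le Ch$. With (5.3) and (5.4), we obtain $\|x_i-x_i'\|\le Ch$. After $n$ steps, this is the Lipschitz property of $\sigma_n$. □

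**Theorem 5.1.** *For each $n$ there is $L_n$ with the following property. For every modulus $\omega$ there are $h>0$ and points $R(x,S)\in S$, defined for all $\omega$-regular sets $S\subset\mathbb R^n$ and all $x$ with $d_S(x)\le h$, such that*
$$\|x-R(x,S)\|\le2d_S(x)$$
*and*
$$\|R(x,S)-R(x',S')\|\le L_n\big(\|x-x'\|+\operatorname{haus}(S,S')\big).$$

**Proof.** Choose $r>0$ with $8\omega(r)\le\min\{1/12,\varepsilon_n/7\}$. Put $h:=r/56$ and $R(x,S):=\sigma_n(S[x])$. Lemma 5.2 and Proposition 5.1 give the result. □

**Corollary 5.1.** *Let $X$ be a reflexive Banach space and $\omega$ a modulus. Every $\omega$-regular subset of $X$ admits a Lipschitz retraction near each of its points if and only if either $X$ is finite-dimensional, or $X$ is isomorphic to a Hilbert space and (D) holds.*

**Proof.** Passing to an equivalent norm changes the modulus of a set by at most a constant factor, which does not affect (D). Sufficiency thus follows from Theorems 3.1 and 5.1.

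Conversely, every closed subspace $Y$ of $X$ is $\omega$-regular. Let $R$ be a Lipschitz retraction onto $Y$ defined on $B[0,a]$. Then $x\mapsto a^{-1}\|x\|R(ax/\|x\|)$, with value $0$ at the origin, is a Lipschitz retraction of $X$ onto $Y$. By Lindenstrauss's theorem [15], a reflexive subspace which is a Lipschitz retract is complemented. By the Lindenstrauss–Tzafriri theorem [16], a Banach space whose closed subspaces are all complemented is isomorphic to a Hilbert space.

If $X$ is infinite-dimensional, it therefore contains a copy of $\ell^2$. Theorem 4.1, applied to a small multiple of $\omega$, gives (D). □

## References

[1] G. Arzhantseva, E. Guentner, J. Špakula, Coarse non-amenability and coarse embeddings, Geom. Funct. Anal. 22 (2012) 22–36.

[2] J.-P. Aubin, H. Frankowska, Set-Valued Analysis, Birkhäuser, Boston, 1990.

[3] D. Aussel, A. Daniilidis, L. Thibault, Subsmooth sets: functional characterizations and related concepts, Trans. Amer. Math. Soc. 357 (2005) 1275–1301.

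[4] K. Ball, Markov chains, Riesz transforms and Lipschitz maps, Geom. Funct. Anal. 2 (1992) 137–172.

[5] F. Bernard, L. Thibault, Prox-regular functions in Hilbert spaces, J. Math. Anal. Appl. 303 (2005) 1–14.

[6] V. Borrelli, J.-B. Follet, B. Thibert, Submanifolds of class $C^{1,\alpha}$ and sets with positive $\mu$-reach, arXiv:2602.12999, 2026.

[7] J.M. Borwein, D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, Trans. Amer. Math. Soc. 303 (1987) 517–527.

[8] N. Edelen, A. Naber, D. Valtorta, Effective Reifenberg theorems in Hilbert and Banach spaces, Math. Ann. 374 (2019) 1139–1218.

[9] P. Erdős, H. Sachs, Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe 12 (1963) 251–257.

[10] H. Federer, Curvature measures, Trans. Amer. Math. Soc. 93 (1959) 418–491.

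[11] A. Jourani, L. Thibault, D. Zagrodny, $\mathcal C^{1,\omega(\cdot)}$-regularity and Lipschitz-like properties of subdifferential, Proc. Lond. Math. Soc. 105 (2012) 189–223.

[12] I. Kecis, L. Thibault, Moreau envelopes of $s$-lower regular functions, Nonlinear Anal. 127 (2015) 157–181.

[13] H. Kesten, Symmetric random walks on groups, Trans. Amer. Math. Soc. 92 (1959) 336–354.

[14] J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces, Israel J. Math. 55 (1986) 257–266.

[15] J. Lindenstrauss, On nonlinear projections in Banach spaces, Michigan Math. J. 11 (1964) 263–287.

[16] J. Lindenstrauss, L. Tzafriri, On the complemented subspaces problem, Israel J. Math. 9 (1971) 263–269.

[17] N. Linial, A. Magen, A. Naor, Girth and Euclidean distortion, Geom. Funct. Anal. 12 (2002) 380–394.

[18] A. Lytchak, Almost convex subsets, Geom. Dedicata 115 (2005) 201–218.

[19] S. Marcellin, L. Thibault, Evolution problems associated with primal lower nice functions, J. Convex Anal. 13 (2006) 385–421.

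[20] E. Michael, Paraconvex sets, Math. Scand. 7 (1959) 372–376.

[21] M.I. Ostrovskii, Low-distortion embeddings of graphs with large girth, J. Funct. Anal. 262 (2012) 3548–3555.

[22] R.A. Poliquin, R.T. Rockafellar, Prox-regular functions in variational analysis, Trans. Amer. Math. Soc. 348 (1996) 1805–1838.

[23] R.A. Poliquin, R.T. Rockafellar, L. Thibault, Local differentiability of distance functions, Trans. Amer. Math. Soc. 352 (2000) 5231–5249.

[24] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[25] R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, second ed., Cambridge University Press, Cambridge, 2014.

[26] I.J. Schoenberg, Metric spaces and positive definite functions, Trans. Amer. Math. Soc. 44 (1938) 522–536.

[27] T. Toro, Geometric conditions and existence of bi-Lipschitz parameterizations, Duke Math. J. 77 (1995) 193–227.
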